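# A short derivation of the generalized quadratic estimate for random field nonstationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short proof of the main result of Anderes and Guinness on locally invariant nonstationary random fields. Their quadratic estimate is unbiased to first order, can be computed by fast Fourier transforms, and has explicit variance and second order bias spectra. The proof rests on two observations. First, at a fixed spatial lag each increment of the nonstationarity acts on the spectrum as a finite difference, so one calculation transforms every term of the covariance expansion. Second, because differences commute, the bias is a symmetric quadratic form of the same type as the estimate, so one covariance formula gives both spectra. Working at a fixed lag also bounds the bias to all orders.

**Contents.** 1 Introduction · 2 Locally invariant fields and the quadratic estimate · 3 Bias reduction to all orders · 4 Discussion · References · A Detailed derivations · B Convergence and normalization

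## 1. Introduction

Distinct Fourier coefficients of a stationary random field are uncorrelated, so any correlation among them carries information about nonstationarity. Hu and Okamoto [6, 7] turned this fact into an estimate of gravitational lensing of the Cosmic Microwave Background. Anderes and Guinness [1] extended the estimate to fields with covariance of the form $K(x-y,\theta(x)-\theta(y))$. Their main result, Claims 4–7 of [1], constructs the estimate, gives its fast form, and computes its variance and second order bias.

In this paper we prove those four claims together. The original proof transforms the first and second order covariance terms separately, the latter by a $2d$-dimensional convolution of delta functions. It also expands Gaussian fourth moments three times. Our proof uses one transform, one fourth moment identity and the exchange of two summation indices.

The closest earlier simplifications concern the estimate and its variance. Hirata and Seljak [5] and Hanson and Lewis [4] obtain the estimate from the Gaussian score, and its variance, for matched weights, from the Fisher information. Anderes and Paul [2] obtain both from a regression whose errors become uncorrelated once duplicate frequency pairs are removed. We follow [2] in justifying the weights. The symmetric frequency pairs and the product form of the estimate come from [6, 7]. These first order arguments do not give the bias, which [5] treats for lensing by a separate calculation. We know of no proof of the complete result other than the one in [1].

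Our tools also have a history. Working at a fixed separation is the method of Seljak [10] for the lensed power spectrum (see [9, Section 4.2]), and we apply it to the covariance between different frequencies. Products of transfer functions, and the spectrum of a quadratic functional of Gaussian noise, are classical in the theory of Volterra systems [3]. Our contribution is to reduce the whole theorem to these two calculations, both of which are proved below.

The first part of the paper, Section 2, states the model and the theorem. The second part, Section 3, deduces a bound on the total bias. The complete proof of the theorem is in Appendix A.

### 1.1. Notation

As in the derivations of [1], fields are periodic. They are defined on the torus $(\mathbb R/L\mathbb Z)^d$ or on a regular grid of $n$ points in it, and $\int dx$ denotes the average over this domain. Frequencies lie in $\frac{2\pi}{L}\mathbb Z^d$, modulo aliasing on a grid. On a grid all sums are finite. Appendix B treats convergence on the torus and restores the powers of $2\pi$ used in [1].

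Write
$$u_k=\int e^{-ik\cdot x}u(x)\,dx,\qquad M_{a,b}=\iint e^{-ia\cdot x-ib\cdot y}M(x,y)\,dx\,dy.$$
Our pair $(a,b)$ is the pair $(k+\ell,-k)$ of [1]. The product rule and the substitution $x=y+h$ give
$$(uv)_\ell=\sum_{a+b=\ell}u_av_b, \tag{1}$$
$$M_{a,b}=\int e^{-ia\cdot h}\left[\int e^{-i(a+b)\cdot y}M(y+h,y)\,dy\right]dh. \tag{2}$$

The indices $p,q$ denote coordinates, $*$ is complex conjugation, the dot product is bilinear, and $\delta$ is the Kronecker delta. The spectral density of a real mean zero stationary field $X$ is defined by $E(X_{p,a}X_{q,b}^*)=\delta_{a-b}C^{XX}_{p,q,a}$. The difference operators
$$\Delta_\omega C_a:=C_{a-\omega}-C_a$$
act on the index $a$ and commute with one another.

## 2. Locally invariant fields and the quadratic estimate

In this section we recall the model and the estimate of [1] and state the theorem.

**Definition 1.** A random field $Z$ is **locally invariant** with respect to an $\mathbb R^d$-valued function $\theta$ if $\operatorname{cov}(Z(x),Z(y))=K(x-y,\theta(x)-\theta(y))$ for some function $K$.

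**Assumption 1.** The data are $Z^{obs}=Z+N$. Given $\theta$, the fields $Z$ and $N$ are independent, real, mean zero and Gaussian. The field $Z$ is locally invariant and the noise $N$ is stationary.

**Assumption 2.** The covariance is written as
$$E(Z(x)Z(y)\mid\theta)=C^{(0)}(x-y)+M^{(1)}(x,y)+M^{(2)}(x,y)+R(x,y), \tag{3}$$
where
$$\begin{aligned}
M^{(1)}(x,y)&=C^{(1)}(x-y)\cdot(\theta(x)-\theta(y)),\\
M^{(2)}(x,y)&=(\theta(x)-\theta(y))^T\,C^{(2)}(x-y)\,(\theta(x)-\theta(y)).
\end{aligned}$$
Here $C^{(1)}$ is an odd $\mathbb R^d$-valued function and $C^{(2)}$ is an even $\mathbb R^{d\times d}$-valued function.

Equation (3) defines $R$. In [1] the $C^{(j)}$ are the Taylor coefficients of $K$ in its second argument, and $R=\mathcal O(\theta^3)$. If only a first order expansion is available, take $C^{(2)}=0$, so that $R=\mathcal O(\theta^2)$. Notice that $C^{(1)}_k$ is odd and purely imaginary, while $C^{(2)}_k$ is even.

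**Assumption 3.** There are an unknown real potential $\phi$ and a known multiplier $\xi_k=\xi_{-k}^*\in\mathbb C^d$ such that $\theta_k=\xi_k\phi_k$.

### 2.1. The quadratic estimate of $\phi(x)$

For an even function $U_k\ge0$, put
$$f_{a,b}:=-\xi_{a+b}\cdot\big(C^{(1)}_a+C^{(1)}_b\big),\qquad \mathcal I_\ell(U):=\sum_{a+b=\ell}|f_{a,b}|^2U_aU_b .$$

**Definition 2.** Fix even weights $W_k\geq 0$. Whenever $\mathcal I_\ell(W)>0$, let $A_\ell:=1/\mathcal I_\ell(W)$ and
$$\hat\phi_\ell\{M_{a,b}\}:=A_\ell\sum_{a+b=\ell}f_{a,b}^*W_aW_b\,M_{a,b}, \tag{4}$$
applied entrywise to matrices. The **quadratic estimate** is $\hat\phi_\ell:=\hat\phi_\ell\{Z^{obs}_aZ^{obs}_b\}$, and its **second order bias** is $\hat\phi^{\rm bias}_\ell:=\hat\phi_\ell\{M^{(2)}_{a,b}\}$.

The frequency $\ell=0$ is excluded, because $f_{a,-a}=0$. The estimate of [1] has $W=1/C^{ZZobs}$, where $C^{ZZobs}$ is the spectral density of the data marginalized over a stationary Gaussian prior for $\phi$. Allowing general $W$ also covers the removal of corrupted frequencies.

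For lensing, $\xi_\ell=i\ell$ and $C^{(1)}_k=ikC^{TT}_k$. Then $f_{a,b}=(\ell\cdot a)\,C^{TT}_a+(\ell\cdot b)\,C^{TT}_b$, and (4) is the estimate of Hu and Okamoto.

### 2.2. Fast computation, variance and bias

**Theorem 1 (Anderes and Guinness).** *Suppose Assumptions 1–3 hold and let $\ell\ne0$. Statements about the estimate refer to frequencies at which it is defined.*

**(i) Cross frequency covariance.** *If $a+b=\ell$, then*
$$E(Z^{obs}_aZ^{obs}_b\mid\theta)=E(Z_aZ_b\mid\theta)=M^{(1)}_{a,b}+M^{(2)}_{a,b}+R_{a,b}, \tag{5}$$
*where*
$$M^{(1)}_{a,b}=\theta_\ell\cdot\big(C^{(1)}_{-b}-C^{(1)}_a\big), \tag{6}$$
$$M^{(2)}_{a,b}=\sum_\omega\theta_\omega^T\big(C^{(2)}_a-C^{(2)}_{a-\omega}+C^{(2)}_b-C^{(2)}_{b-\omega}\big)\theta_{\ell-\omega}. \tag{7}$$

**(ii) Expected value.** *With $G_\ell(\omega):=\hat\phi_\ell\{C^{(2)}_b-C^{(2)}_{b-\omega}\}$,*
$$E(\hat\phi_\ell\mid\phi)=\phi_\ell+\hat\phi^{\rm bias}_\ell+\hat\phi_\ell\{R_{a,b}\}, \tag{8}$$
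$$\hat\phi^{\rm bias}_\ell=2\sum_\omega\theta_\omega^T\,G_\ell(\omega)\,\theta_{\ell-\omega}. \tag{9}$$

**(iii) Fast forms.** *Define functions of $x$ by their coefficients*
$$\mathscr A_k=W_kZ^{obs}_k,\quad \mathscr B_{p,k}=2C^{(1)}_{p,k}\mathscr A_k,\quad \mathscr C_{p,k}=C^{(1)}_{p,k}U_k,\quad \mathscr E_{p,q,k}=-C^{(1)}_{p,k}C^{(1)}_{q,k}U_k,$$
*and let $U(x)$ have coefficients $U_k$. Then*
$$\hat\phi_\ell=A_\ell\sum_p\xi_{p,\ell}^*\,(\mathscr A\mathscr B_p)_\ell, \tag{10}$$
$$\mathcal I_\ell(U)=2\sum_{p,q}\xi_{p,\ell}\,\xi_{q,\ell}^*\,\big(U\mathscr E_{p,q}-\mathscr C_p\mathscr C_q\big)_\ell. \tag{11}$$

**(iv) Variance.** *If $X$ is a real mean zero stationary Gaussian field, then*
$$E\big(\hat\phi_\ell\{X_aX_b\}\,\hat\phi_{\ell'}\{X_aX_b\}^*\big)=\delta_{\ell-\ell'}\,C^{\rm var}_\ell,\qquad C^{\rm var}_\ell=2A_\ell^2\,\mathcal I_\ell(W^2C^{XX}). \tag{12}$$
*If $W=1/C^{XX}$, then $C^{\rm var}_\ell=2A_\ell$. In that case $\hat\phi_\ell\{X_aX_b\}$ is exactly the inverse variance weighted average of the uncorrelated ratios $X_aX_b/f_{a,b}$, taken over unordered pairs with $a+b=\ell$ and $f_{a,b}\neq0$.*

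**(v) Bias spectrum.** *If $\theta$ is a mean zero stationary Gaussian field, then $E\hat\phi^{\rm bias}_\ell=0$ and $E\big(\hat\phi^{\rm bias}_\ell\,(\hat\phi^{\rm bias}_{\ell'})^*\big)=\delta_{\ell-\ell'}C^{\rm bias}_\ell$, where*
$$C^{\rm bias}_\ell=4\sum_{p,q,p',q'}\sum_\omega\Big(C^{\theta\theta}_{p,p',\omega}C^{\theta\theta}_{q,q',\ell-\omega}+C^{\theta\theta}_{p,q',\omega}C^{\theta\theta}_{q,p',\ell-\omega}\Big)\,G_\ell(\omega)_{p,q}\,G_\ell(\omega)_{p',q'}^*. \tag{13}$$

Since $|M_{a,b}|\le\sup|M|$, we have
$$|\hat\phi_\ell\{M_{a,b}\}|\le \Big(A_\ell\sum_{a+b=\ell}|f_{a,b}|W_aW_b\Big)\sup|M|.$$
Thus (8) says that $\hat\phi_\ell$ is unbiased to first order. By (10)–(12), the quantities $\hat\phi_\ell$, $A_\ell$ and $C^{\rm var}_\ell$ can be computed for all $\ell$ together in $\mathcal O(n\log n)$ operations.

The correspondence with [1] is as follows.

- Claim 4 is (5) and (6).
- Claim 5 is (8), (10), (11) with $U=W$, and the weighting statement in (iv).
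- Claim 6 is (iv), together with (11) for $U=W^2C^{XX}$.
- Claim 7 is (7), (9) and (v).

The fast forms in [1] are written with $2i\operatorname{imag}(C^{(1)}_k)$ and a further field $\mathscr D_p$. These equal $2C^{(1)}_k$ and $-\mathscr C_p$. As in [1], part (i) does not need Gaussianity, and (6) does not need the parity of $C^{(1)}$. Part (i), formula (9) and part (v) hold whether or not $\theta$ comes from a potential.

## 3. Bias reduction to all orders

Anderes and Guinness argue informally that local invariance keeps the bias small because $\theta(x)-\theta(y)$ is small at short separations. Formula (2) turns this into an inequality. It is not needed for the proof of Theorem 1.

**Corollary 2 (Total bias).** *Suppose also that $K(h,\cdot)$ is twice continuously differentiable, with Hessian of operator norm at most $H(h)$. Suppose its value and gradient at $0$ are $C^{(0)}(h)$ and $C^{(1)}(h)$. Put*
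$$w_\ell(h):=\hat\phi_\ell\{e^{-ia\cdot h}\},\qquad \gamma(h):=\tfrac12\int|\theta(y+h)-\theta(y)|^2\,dy.$$
*Then*
$$\big|E(\hat\phi_\ell\mid\phi)-\phi_\ell\big|\le\int|w_\ell(h)|\,H(h)\,\gamma(h)\,dh .$$

*Proof.* Take $C^{(2)}=0$ in (3). By (8) and (2), the bias equals $\iint w_\ell(h)e^{-i\ell\cdot y}R(y+h,y)\,dy\,dh$. Taylor's theorem gives $|R(y+h,y)|\le\frac12H(h)|\theta(y+h)-\theta(y)|^2$. ∎

The bound involves $\theta$ only through its empirical semivariogram $\gamma$, weighted by the lags that the estimate uses.

## 4. Discussion

The main saving is in the bias. The estimate is a symmetric quadratic form in the data, and its second order bias is a symmetric quadratic form in $\theta$. The kernel of the second form is the estimate applied to the double difference $\Delta_\omega\Delta_{\ell-\omega}C^{(2)}$. The bias spectrum is therefore a second use of the variance formula. On a grid, Claim 1 below gives the kernel of order $m$ in the same way, with $m$ differences.

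The proof also settles two details in [1]. The derivation of the weights there discards a term at $k=-\ell/2$. This is unnecessary, because that product has twice the variance but occurs half as often in (4). In addition, the last Wick expansion in the proof of Claim 7 is printed with the constraints $\omega'=\ell-\omega$ and $\omega'=-\omega$, which should be $\omega'=\omega$ and $\omega'=\ell-\omega$. The stated conclusion is correct, since $G_\ell(\omega)=G_\ell(\ell-\omega)$.

As in [1], formula (12) is exact for a stationary Gaussian field and serves as an approximation for the nonstationary data. We have not revisited Section 3 of [1], which uses optimal transport to construct a family of examples and plays no part in Theorem 1.

## Appendix A: Detailed derivations

The only result we quote is Isserlis's formula [8]. For mean zero jointly Gaussian variables, and by linearity for complex linear combinations of them,
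$$E(Y_1Y_2Y_3Y_4)=E(Y_1Y_2)E(Y_3Y_4)+E(Y_1Y_3)E(Y_2Y_4)+E(Y_1Y_4)E(Y_2Y_3).$$

**Claim 1 (Increments become differences).** *Let $m\in\{1,2\}$, or any $m\geq1$ on a grid. Let $M(x,y)=C(x-y)\prod_{j=1}^m(u_j(x)-u_j(y))$, with $C$ integrable and each $u_j$ square integrable. Then*
$$M_{a,b}=\sum_{\omega_1+\dots+\omega_m=a+b}u_{1,\omega_1}\cdots u_{m,\omega_m}\;\Delta_{\omega_1}\cdots\Delta_{\omega_m}C_a .$$

*Proof.* As a function of $y$, the increment $u_j(y+h)-u_j(y)$ has coefficients $(e^{i\omega\cdot h}-1)u_{j,\omega}$. By (1), the bracket in (2) therefore equals
$$\sum_{\omega_1+\dots+\omega_m=a+b}C(h)\prod_j(e^{i\omega_j\cdot h}-1)\,u_{j,\omega_j}.$$
Multiplying a function of $h$ by $e^{i\omega\cdot h}-1$ applies $\Delta_\omega$ to its coefficients, so the integral over $h$ in (2) gives the claim. ∎

**Claim 2 (Spectrum of a quadratic form).** *Let $X$ be a real mean zero stationary Gaussian vector field with spectral density $C$. Let $Q_\ell=\sum_{a+b=\ell}X_a^T\,g(a,b)\,X_b$, where the matrices $g$ satisfy $g(a,b)=g(b,a)$. If $\ell\neq0$, then $EQ_\ell=0$ and*
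$$E(Q_\ell Q_{\ell'}^*)=\delta_{\ell-\ell'}\sum_{a+b=\ell}\ \sum_{p,q,p',q'}\big(C_{p,p',a}C_{q,q',b}+C_{p,q',a}C_{q,p',b}\big)\,g(a,b)_{p,q}\,g(a,b)^*_{p',q'}.$$
*For scalar $X$ the right side is $2\delta_{\ell-\ell'}\sum_{a+b=\ell}|g(a,b)|^2C_aC_b$.*

*Proof.* If $a+b\ne0$, then $E(X_{p,a}X_{q,b})=E(X_{p,a}X_{q,-b}^*)=0$. Hence $EQ_\ell=0$, and Isserlis's formula leaves two terms:
$$E(X_{p,a}X_{q,b}X_{p',a'}^*X_{q',b'}^*)=\delta_{a-a'}\delta_{b-b'}\,C_{p,p',a}C_{q,q',b}+\delta_{a-b'}\delta_{b-a'}\,C_{p,q',a}C_{q,p',b}. \tag{14}$$
Each term vanishes unless $\{a',b'\}=\{a,b\}$, in which case $\ell'=\ell$ and $g(a',b')=g(a,b)$. Multiply by $g(a,b)_{p,q}\,g(a',b')^*_{p',q'}$ and sum. ∎

**Proof of Theorem 1.** If $S_{a,b}=S_{b,a}$, then exchanging $a$ and $b$ gives
$$\sum_{a+b=\ell}(F_a+F_b)\,S_{a,b}=2\sum_{a+b=\ell}F_b\,S_{a,b}. \tag{15}$$
Both $f_{a,b}$ and the weights in (4) have this symmetry.

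*(i)* The noise is stationary and independent of $Z$, so it contributes nothing when $a+b\neq0$. Neither does $C^{(0)}(x-y)$, for which the bracket in (2) vanishes. This proves (5). Claim 1, applied to each coordinate, gives
$$M^{(1)}_{a,b}=\theta_\ell\cdot\Delta_\ell C^{(1)}_a,\qquad M^{(2)}_{a,b}=\sum_\omega\theta_\omega^T\big(\Delta_\omega\Delta_{\ell-\omega}C^{(2)}_a\big)\theta_{\ell-\omega}.$$
Since $a-\ell=-b$,
$$\Delta_\ell C_a=C_{-b}-C_a,\qquad \Delta_\omega\Delta_{\ell-\omega}C_a=C_a-C_{a-\omega}+C_{-b}-C_{\omega-b}.$$
This gives (6) and, because $C^{(2)}$ is even, (7).

*(ii)* By (6) and the oddness of $C^{(1)}$, we have $M^{(1)}_{a,b}=\phi_\ell f_{a,b}$. The definition of $A_\ell$ gives $\hat\phi_\ell\{f_{a,b}\}=1$, so applying (4) to (5) proves (8). Next, (15) with $F_b=C^{(2)}_b-C^{(2)}_{b-\omega}$ gives
$$\hat\phi_\ell\big\{\Delta_\omega\Delta_{\ell-\omega}C^{(2)}_a\big\}=2G_\ell(\omega), \tag{16}$$
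which proves (9).

*(iii)* Because $C^{(1)}_k$ is imaginary, $f^*_{a,b}=F_a+F_b$ with $F_b=\xi_\ell^*\cdot C^{(1)}_b$. Apply (15) with $S_{a,b}=\mathscr A_a\mathscr A_b$ and with $S_{a,b}=f_{a,b}U_aU_b$ to obtain
$$\hat\phi_\ell=A_\ell\sum_p\xi^*_{p,\ell}\sum_{a+b=\ell}\mathscr A_a\mathscr B_{p,b},$$
$$\mathcal I_\ell(U)=-2\sum_{p,q}\xi_{p,\ell}\,\xi^*_{q,\ell}\sum_{a+b=\ell}\big(C^{(1)}_{p,a}+C^{(1)}_{p,b}\big)C^{(1)}_{q,b}\,U_aU_b .$$
By (1), these are (10) and (11).

*(iv)* Claim 2 with $g(a,b)=A_{a+b}f^*_{a,b}W_aW_b$ gives (12). Now let $W=1/C^{XX}$. Then $W^2C^{XX}=W$, so $C^{\rm var}_\ell=2A_\ell$.

By (14), the ratios $X_aX_b/f_{a,b}$ for distinct unordered pairs are uncorrelated. The variance of such a ratio, and its total weight in (4), are respectively
$$\frac{1+\delta_{a-b}}{|f_{a,b}|^2W_aW_b}\qquad\text{and}\qquad(2-\delta_{a-b})\,A_\ell\,|f_{a,b}|^2W_aW_b .$$
Their product is $2A_\ell$ for every pair, including $a=b$, and the weights sum to one. They are therefore the inverse variance weights.

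*(v)* Differences commute, so (16) shows that $G_\ell(\omega)=G_\ell(\ell-\omega)$. By (9), Claim 2 therefore applies with $X=\theta$ and $g(a,b)=2G_{a+b}(a)$, and its conclusion is (v). ∎

## Appendix B: Convergence and normalization

**Convergence.** On a grid there is nothing to check. On the torus we take $\theta$ square integrable, with finite variance when it is random, and we take the $C^{(j)}$ and $R$ integrable. We also require the series in Section 2 to converge absolutely, the random ones in $L^2(P)$. Convergence is left implicit in [1]. Every interchange in Appendix A then follows from Fubini's theorem.

This requirement holds whenever $W$ has finite support. It also holds when $W$, $C^{NN}$ and $C^{XX}$ are bounded and $\sum_k|C^{(1)}_k|<\infty$. In both cases the weights in (4) are summable. The sums over $\omega$ have bounded kernels, and Cauchy–Schwarz gives
$$\sum_\omega|\theta_\omega||\theta_{\ell-\omega}|\le\int|\theta|^2dx,\qquad \sum_\omega\big\||\theta_\omega||\theta_{\ell-\omega}|\big\|_{L^2(P)}\le\sqrt3\,E|\theta(0)|^2 .$$
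The second bound is for Gaussian $\theta$ and uses $E|\theta_\omega|^4\le3(E|\theta_\omega|^2)^2$. If a factor in (10) or (11) is only a generalized function, the product is defined by (1).

**Normalization.** Let $\kappa=L^d(2\pi)^{-d/2}$. In the conventions of [1]:

- Fourier coefficients are $\kappa$ times ours, with one factor for each spatial variable.
- Spectral densities are $L^d$ times ours.
- The delta function is $(L/2\pi)^d$ times ours.
- The integrals $\int dk/(2\pi)^{d/2}$ and $\int dk/(2\pi)^d$ mean $\kappa^{-1}\sum_k$ and $L^{-d}\sum_k$.

It follows that the normalizing constant of [1] is $(2\pi)^{d/2}L^d$ times our $A_\ell$, the functional (4) there is $\kappa^{-1}$ times ours, and $G_\ell$ is unchanged. These substitutions turn (5)–(13) into the formulas of [1]. For example, $C^{\rm var}_\ell=2A_\ell$ becomes $C^{\rm var}_\ell=2(2\pi)^{-d/2}A_\ell$.
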